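\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=.8in]{geometry}
\usepackage{parskip}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\MIP}{MIP}

\title{A One-Bit Proof That Smallest Circuits Predict Well}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wyeth and Sturtivant \cite{WS} proved that when a string is drawn from a circuit prior with a fixed distribution of circuit sizes, the smallest circuits consistent with the past predict almost all of its bits correctly and unanimously, with probability tending to 1. We give a simpler proof. If an index has many ones in its binary expansion, then one of them is read neither by the true circuit nor by the predicting circuit. Clearing that bit gives an earlier index, where the two circuits are known to agree. This handles errors and ties together, and it requires no counting of circuits. It also locates the indices at which prediction can fail, and applies to a wider range of priors.
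\end{abstract}

\section{Introduction}

Wyeth and Sturtivant \cite{WS} developed a version of Solomonoff induction in which Boolean circuits take the place of programs. A string of length $n$ is generated as the truth table of a random circuit. Their Minimum Index complexity Predictor (MIP) guesses each bit from the smallest circuits that fit the earlier bits. Their analysis culminates in their Theorem 3, which we call the main theorem: if the distribution of the circuit size does not depend on $n$, then with probability tending to 1 the MIP is neither wrong nor tied on all but an arbitrarily small fraction of the string.

The original proof bounds the errors by one argument and the ties by another, and the second rests on an enumeration of small circuits. We replace all of this with a single observation. When the true circuit has $g$ gates, the MIP is correct at every index with more than $4g+2$ ones in its binary expansion. For fixed $g$, almost every index is of this kind.

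Section \ref{Background} describes the earlier proof and the ideas we borrow. Sections \ref{Defs} and \ref{MIP} set up the model. Section \ref{Bounds} proves all three theorems of \cite{WS}, with their original numbers. The new proof consists of Lemma \ref{OneBit} and the paragraph after Theorem \ref{Main}; it does not use the first two theorems or any cited result. Section \ref{Sharper} draws two stronger conclusions from the same lemma. The notation is collected in section \ref{Glossary}.

\section{Background} \label{Background}

\subsection{Learning by elimination}

The only earlier proof of the main theorem that we know is the one in \cite{WS}. It has four parts. First, errors are bounded by following the complexity of the growing prefix. Second, each tie is assigned a string of low complexity that branches off the true string there, and these strings are shown to be distinct. Third, the number of such strings is bounded by constructing all circuits of a given size. Finally, the two bounds are combined along a slowly growing size threshold.

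That proof can be shortened by letting the second part cover errors too. It then becomes the classical argument for learning by elimination, in which each failure is charged to a hypothesis that is discarded for good. This goes back to Gold \cite{Gold}. Hutter \cite[Section 2]{Hutter} explains it for minimum description length prediction, and Li, Littman and Walsh \cite{KWIK} use it for learners that may declare uncertainty. Even the shortened proof needs a charging argument over the whole run and a count of the circuits. Ours needs neither. It examines one index and two circuits, and the only objects it counts are binary words with few ones.

\subsection{Functions determined by inputs of low weight}

It is well known that a simple Boolean function is determined by its values on inputs with few ones. This is classical for polynomials of low degree. Gopalan, Nisan, Servedio, Talwar and Wigderson \cite[Lemma 9 and Theorem 10]{GNSTW} proved it for functions of low sensitivity, by recovering the value at a point from the neighbors obtained by clearing one bit. Karthik C.~S. and Tavenas \cite[Section 4]{KT} extended this to pairs of functions with different sensitivities.

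Our bit-clearing step is the easiest case of this principle, in which the functions depend on few variables, and we claim no novelty for it. Our contribution is to notice that it settles the behavior of the MIP.

\section{Definitions} \label{Defs}

The model is that of \cite{WS}. Let $n=2^m$ with $m\geq 1$. The bits of a string $x\in\{0,1\}^n$ are $x_0,\dots,x_{n-1}$, and $x_{<k}$ is the prefix $x_0\cdots x_{k-1}$. We identify an index $k$ with its $m$-bit binary expansion. Its \emph{weight} $w(k)$ is the number of ones in that expansion. (Section \ref{Order} shows that any other way of encoding or ordering the indices works as well.)

A \emph{circuit} $c$ is an acyclic network of two-input NAND gates on $m$ inputs, with one gate or input marked as the output. Its size $|c|$ is the number of gates. We write $c(k)$ for its output on index $k$, and $\pi(c)=c(0)\cdots c(n-1)$ for its truth table. We say that $c$ \emph{reads} an input if that input feeds a gate or is the output. Thus $c$ reads at most $2|c|+1$ inputs, and changing an unread input does not change the output.

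A circuit \emph{fits} a string $s$ of length at most $n$ if its truth table begins with $s$. The \emph{index complexity} $I(s)$ is the least size of a circuit that fits $s$. It is finite because NAND is universal.

Given a probability distribution $\nu$ on $\{0,1,2,\dots\}$, draw a size from $\nu$, draw a circuit $c$ uniformly among those of that size, and set $x=\pi(c)$. The distribution $\mu$ of $x$ is a \emph{circuit prior}. All we use about it is that
\[
P(|c|\leq t)=\nu[0,t]:=\sum_{0\leq g\leq t}\nu(g).
\]
Consider a family of circuit priors $\mu_n$, one for each length, with size distributions $\nu_n$. It is \emph{$\nu$-stable} if $\nu_n[0,g_n]\to 1$ for some integers $g_n=o(n)$. It is \emph{$\nu$-constant} if every $\nu_n$ is the same distribution $\nu$.

\section{Correctness of Minimum Index Complexity Prediction}

\subsection{The MIP} \label{MIP}

After seeing a string $s$ of length $k<n$, the MIP returns the nonempty set
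\[
\MIP(s)=\argmin_{b\in\{0,1\}} I(sb).
\]
A circuit fits $s$ exactly when it fits $s0$ or $s1$, so the minimum value is $I(s)$. Hence
\begin{equation} \label{Votes}
\MIP(s)=\{b : I(sb)=I(s)\}=\{d(k) : d \text{ is a smallest circuit fitting } s\}.
\end{equation}
At index $k$ of a string $x$, the MIP makes an \emph{error} if $x_k\notin\MIP(x_{<k})$, is \emph{uncertain} if $\MIP(x_{<k})=\{0,1\}$, and is \emph{correct} if $\MIP(x_{<k})=\{x_k\}$. In particular, a tie never counts as correct.

\subsection{Performance Bounds} \label{Bounds}

For completeness we begin with the two results about errors alone. Here the argument is that of \cite{WS}, applied directly to the sampled circuit $c$. Let $x=\pi(c)$. The integers
\[
0=I(x_{<0})\leq I(x_{<1})\leq\dots\leq I(x_{<n})\leq |c|
\]
increase strictly at each error, by \eqref{Votes}. So there are at most $|c|$ errors.

\begin{theorem} \label{Errors}
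Let $x\sim\mu$ and let $N\geq 0$. With probability at least $\nu[0,N]$, the MIP makes at most $N$ errors on $x$.
\end{theorem}

Proof: There are at most $N$ errors whenever $|c|\leq N$. \hfill$\square$

\begin{theorem}
Let $x\sim\mu_n$, where the family is $\nu$-stable, and let $\epsilon>0$. With probability tending to 1 as $n\to\infty$, the MIP makes at most $\epsilon n$ errors on $x$.
\end{theorem}

Proof: Apply Theorem \ref{Errors} with $N=g_n$, which is eventually at most $\epsilon n$. \hfill$\square$

We now prove the main theorem, starting afresh from \eqref{Votes}.

\begin{lemma} \label{OneBit}
On the string $x=\pi(c)$, the MIP is correct at every index $k$ with $w(k)>4|c|+2$.
\end{lemma}

Proof: Let $d$ be any smallest circuit fitting $x_{<k}$. Since $c$ also fits $x_{<k}$, we have $|d|\leq|c|$, so together $c$ and $d$ read at most $4|c|+2$ inputs. Therefore some 1 in the expansion of $k$ is read by neither. Change it to 0, obtaining an index $j<k$. Then
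\begin{equation} \label{Chain}
d(k)=d(j)=c(j)=c(k).
\end{equation}
The outer equalities hold because the changed bit is unread, and the middle one because both circuits fit $x_{<k}$. As $c(k)=x_k$, equation \eqref{Votes} gives $\MIP(x_{<k})=\{x_k\}$. \hfill$\square$

\begin{theorem}[Main theorem] \label{Main}
Let $x\sim\mu_n$, where the family is $\nu$-constant, and let $\epsilon>0$. With probability tending to 1 as $n\to\infty$, the MIP is correct at $(1-\epsilon)n$ or more indices of $x$.
\end{theorem}

Proof: Given $\delta>0$, fix an integer $g$ with $\nu[0,g]\geq 1-\delta$. With probability at least $1-\delta$ we have $|c|\leq g$, and then by Lemma \ref{OneBit} the MIP can fail to be correct only at indices of weight at most $4g+2$. Such an index is specified by listing the positions of its ones, padded with blanks to length $4g+2$. So there are at most $(m+1)^{4g+2}$ of them, which is less than $\epsilon 2^m=\epsilon n$ for all large $n$. \hfill$\square$

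\subsection{Sharper Bounds} \label{Sharper}

The simpler proof also gives more. In \cite{WS}, the bound on the number of circuits of size $g$ is $(g+m)\prod_{i=0}^{g-1}(i+m)^2\geq m^{2g+1}$. This exceeds $n$, and so says nothing about ties, once $g\geq m/(2\lg m)$. Lemma \ref{OneBit} remains useful for sizes proportional to $m$. It also gives a rate for the geometric distribution of sizes suggested in \cite{WS}.

\begin{theorem} \label{More}
(a) The conclusion of Theorem \ref{Main} holds for every family with $\nu_n[0,\alpha\lg n]\to 1$ for some constant $0<\alpha<1/8$.

(b) If $\nu(g)=2^{-(g+1)}$, the expected number of indices at which the MIP is not correct is at most $\sqrt2\,n^{0.89}$.
\end{theorem}

Proof: (a) With probability tending to 1 we have $|c|\leq\alpha m$, and then the MIP is correct wherever $w(k)>4\alpha m+2$. The weight of a uniformly random index has mean $m/2$ and variance $m/4$. Since $4\alpha<1/2$, Chebyshev's inequality shows that only a fraction $O(1/m)$ of the indices have $w(k)\leq 4\alpha m+2$.

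(b) Here $P(|c|\geq t)\leq 2^{-t}$ for every real $t$. By Lemma \ref{OneBit}, a failure at $k$ requires $|c|\geq (w(k)-2)/4$. The expected number of failures is therefore at most
\[
\sum_{k=0}^{n-1}2^{(2-w(k))/4}=\sqrt2\,\bigl(1+2^{-1/4}\bigr)^m,
\]
and $1+2^{-1/4}<1.85<2^{0.89}$. \hfill$\square$

\section{Conclusion}

The MIP succeeds because small circuits ignore most bits of the index. At almost every index, the true circuit and any smallest consistent circuit see only input values that they have already seen together at an earlier index, so they must agree again. The exceptional indices can be listed in advance from a bound on the circuit size, without knowing the string. Unlike elimination, which works for any finite class of hypotheses, this argument uses a feature of circuits. That feature is bounded fan-in, and the choice of gate plays no part.

\section{Future Work}

Wyeth and Sturtivant suggest that $\nu$-stability may be enough for the conclusion of Theorem \ref{Main}. Theorem \ref{More}(a) is a step in that direction, but we do not settle the question. A circuit with more than $\lg n$ gates can read every bit of the index, so a further idea would be needed.

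\begin{thebibliography}{GNSTW16}

\bibitem[Gol67]{Gold} E.~M. Gold. Language identification in the limit. \emph{Information and Control} 10(5):447--474, 1967.

\bibitem[LLW08]{KWIK} L.~Li, M.~L. Littman and T.~J. Walsh. Knows what it knows: a framework for self-aware learning. \emph{ICML}, 2008.

\bibitem[Hut09]{Hutter} M.~Hutter. Discrete MDL predicts in total variation. arXiv:0909.4588, 2009.

\bibitem[GNSTW16]{GNSTW} P.~Gopalan, N.~Nisan, R.~A. Servedio, K.~Talwar and A.~Wigderson. Smooth Boolean functions are easy: efficient algorithms for low-sensitivity functions. \emph{ITCS}, 2016. Numbering as in arXiv:1508.02420.

\bibitem[KT16]{KT} Karthik C.~S. and S.~Tavenas. On the sensitivity conjecture for disjunctive normal forms. arXiv:1607.05189, 2016.

\bibitem[WS23]{WS} C.~Wyeth and C.~Sturtivant. A circuit complexity formulation of algorithmic information theory. arXiv:2306.14087, 2023.

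\end{thebibliography}

\section{Appendix}

\subsection{Other Orders of the Indices} \label{Order}

Lemma \ref{OneBit} uses the fact that clearing a bit produces an earlier index. The method does not depend on this convention. Suppose that the $n$ input words are assigned to the positions $0,\dots,n-1$ in an arbitrary order.

Fix $g$, and call an assignment of values to at most $4g+2$ inputs a \emph{pattern}. There are at most $(2m+1)^{4g+2}$ patterns. For each one, mark the first position whose word matches it. Now let $|c|\leq g$, let $k$ be unmarked, and let $d$ be a smallest circuit fitting $x_{<k}$, where $x=\pi(c)$. The values at $k$ of the inputs read by $c$ or $d$ form a pattern. Since $k$ is unmarked, some position $j<k$ also matches it, and \eqref{Chain} holds for this $j$. So the MIP is correct at every unmarked position, and the proof of Theorem \ref{Main} goes through with $(2m+1)^{4g+2}$ in place of $(m+1)^{4g+2}$.

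\subsection{Glossary of Terms} \label{Glossary}

$n=2^m$ := the length of the string; circuits have $m$ inputs.

$w(k)$ := the number of ones in the binary expansion of $k$.

$|c|$, $c(k)$, $\pi(c)$ := the size of the circuit $c$, its output on index $k$, and its truth table.

$I(s)$ := the least size of a circuit whose truth table begins with $s$.

$\MIP(s)$ := the set of next bits proposed by the smallest circuits fitting $s$.

$\nu$, $\nu[0,t]$ := the distribution of the sampled circuit's size, and the probability that this size is at most $t$.

$\mu$ := the distribution of the sampled circuit's truth table.

\end{document}
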